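# A SHARP SPEED LIMIT FOR AN ALTERNATED INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD WITH FIXED PARAMETERS ON THE UNCONSTRAINED HARKER–PANG PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how much the method of Jiang, Song, Islam and Peng can gain on the random affine operator used to test it, as the dimension $m$ tends to infinity. Without constraints, for a random start and fixed parameters, there is an explicit threshold. Above it the method diverges, and below it we find the high-accuracy iteration count with its exact constant. Off the threshold, the gain over the plain subgradient extragradient method with stepsize near $1/L$ has supremum $25/12$, compared with $2$ without inertia. If the adaptive correction parameter is replaced by a constant, the supremum is infinite. The proof rests on an explicit limit law for the small eigenvalues of the non-normal test matrix, whose least real part is $(1+o(1))(m/12)^{1/3}$. A lower bound on the accumulated stepsize extends to bounded runs with variable parameters and few linear constraints.

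**Keywords.** Variational inequality, Subgradient extragradient method, Alternated inertia, Lower bound, Random matrix.

## 1. INTRODUCTION

Variational inequalities give a common language to constrained optimization and equilibrium models. For a closed convex set $C\subset\mathbb R^m$ and an $L$-Lipschitz operator $A$, the problem $\mathrm{VI}(A,C)$ asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C.$$

Korpelevich's method [1] projects twice onto $C$ in each iteration. The subgradient extragradient (SEG) method [2] uses a halfspace $H_n\supset C$ the second time:
$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=P_{H_n}(x_n-\tau Ay_n),\qquad \tau L<1. \tag{1.1}$$
Such schemes can be combined with extrapolation at every second step [3, 4]. Jiang, Song, Islam and Peng [5] also add a relaxation and multiply the second stepsize by an adaptive factor $\theta_n$. They give a weak convergence theorem and credit their additional parameter with better stability and speed. Two of their experiments use the Harker–Pang operator [6]
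$$Ax=Mx,\qquad M=BB^\top+S+D, \tag{1.2}$$
with random $B$, skew-symmetric $S$ and diagonal $D$. In their Table 5.2, the advantage over the nearest competitor reaches a factor of $35$.

Existing complexity results do not say what gain is possible here. Worst-case lower bounds [7, 8] use specially built operators. Upper bounds through the modulus of strong monotonicity ignore the help given by $S$, which turns out to set the rate. The average-case theories in [9, 10] treat symmetric, bilinear or normal problems.

The closest spectral results come from chaotic scattering. There, the global eigenvalue density and gap of a Gaussian Wigner matrix plus an imaginary Wishart matrix of comparable norm were derived by methods of physics [11, 12]. Ho and Hall [13] computed the Brown measure of a self-adjoint element plus a free imaginary semicircular one. In (1.2) the two parts have different orders of magnitude, and only about $m^{2/3}$ eigenvalues matter. Theorem 3.1 is a rigorous counterpart of those formulas on this scale, for non-Gaussian entries, and it also excludes stray eigenvalues.

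**Motivation and proposed approach.** A comparison of parameters requires exact constants. The matrix $M$ has one eigenvalue of order $m^2$, which decides stability, and a cloud of eigenvalues of order $m^{1/3}$, which decides speed. We analyze the nonlinear feedback of $\theta_n$ on the first and locate the edge of the second.

Take $C=\mathbb R^m$, a random start, and fixed parameters below the stability threshold. We show that relative accuracy $\varepsilon=o(m^{-1/6})$ takes
$$(1+o(1))\,\frac{12^{1/3}}{4\chi}\,m^{5/3}\log\frac{m^{-1/6}}{\varepsilon}$$
iterations, where $\chi$ is explicit. The supremum of $\chi$ is $1$ for (1.1) and $25/12$ for the method of [5].

Section 2 collects the tools. Section 3 states the algorithm and proves the spectral law. Section 4 contains the main results, Section 5 compares them with the experiments in [5], and Section 6 concludes.

## 2. PRELIMINARIES

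We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Positive constants $c,K$ may change from line to line. They may depend on fixed parameters, but not on $m,n,\varepsilon$. An event holds *with high probability* (whp) if its probability tends to $1$ as $m\to\infty$.

**Lemma 2.1** ([14, Theorem 1.1]). *Let $X$ be $m\times m$ with i.i.d. bounded centered entries of variance one. The expected eigenvalue distribution function of $XX^\top/m$ is uniformly within $Km^{-1/2}$ of the distribution function with density $\frac1{2\pi}\sqrt{(4-t)/t}$ on $(0,4)$.*

**Lemma 2.2** ([15, Theorems 2.1 and 3.2, Corollary 2.4]). *For such $X$, $\|X\|\le K\sqrt m$ whp. If $x$ is a vector with such entries, then for fixed $N$ and $y$,*
$$\mathbb P(\|Nx\|>\|N\|_F+t)\le2e^{-ct^2/\|N\|^2},\qquad \mathbb P(\|Nx-y\|<\tfrac12\|N\|_F)\le2e^{-c\|N\|_F^2/\|N\|^2}.$$

Let $l_i$ be the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}I$. The next lemma combines the Gaussian spectral inclusion of [16] with the spectral universality theorem of [17].

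**Lemma 2.3** ([16, 17]). *Let $X=A_0+\sum_i\zeta_iA_i$, with deterministic Hermitian $d\times d$ matrices $A_i$ and independent, uniformly bounded, centered real $\zeta_i$ of variance one. Put*
$$X_{\rm free}=A_0\otimes I+\sum_iA_i\otimes(l_i+l_i^*),\quad \sigma_X^2=\Big\|\sum_iA_i^2\Big\|,\quad v_X^2=\sup_{\|N\|_F\le1}\sum_i|\operatorname{tr}A_iN|^2,$$
*where the sums run over $i\ge1$. With probability $1-O(1/d)$, every eigenvalue of $X$ lies within*
$$K\big(v_X^{1/2}\sigma_X^{1/2}+v_X^{1/3}\sigma_X^{2/3}+v_X\big)\log d$$
*of the spectrum of $X_{\rm free}$. Moreover, $\|X_{\rm free}-A_0\otimes I\|\le2\sigma_X$.*

**Lemma 2.4** ([18]). *Let $p$ be a complex polynomial of degree at most two on $\mathbb R^3$ whose largest coefficient has modulus one. In a fixed box, the set $\{|p|\le t\}$ has measure at most $K\sqrt t$.*

## 3. THE ALGORITHM AND THE TEST PROBLEM

**Condition 1.** *$M=W+S$, where $W=BB^\top+D$ and $S=T-T^\top$. The entries of $B,T\in\mathbb R^{m\times m}$, the diagonal entries of the diagonal matrix $D$, and the entries of $\xi\in\mathbb R^m$ are independent and uniform on $(0,1)$. We put $L=\|M\|$.*

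This is the operator of [5, Examples 5.1 and 5.2], with the uniform law wherever none is specified there. If $0\in C$, the unique solution is $0$. The algorithm of [5], started from $\xi$, reads as follows.

**Algorithm 1.** Set $x_0=x_1=P_C\xi$. Let $\alpha_n=\alpha$ for odd $n$ and $\alpha_n=0$ for even $n$. For $n\ge1$:

*Step 1.* With $s_n=\gamma\tau_n$, compute
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-s_nMw_n).$$

*Step 2.* With $d_n=(I-s_nM)(w_n-y_n)$, put
$$\theta_n=\kappa_n\frac{\|w_n-y_n\|^2}{\|d_n\|^2},\qquad h_n=\tau_n\theta_n,\qquad\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|M(w_n-y_n)\|}\Big\}.$$
If a denominator vanishes, take $\theta_n=0$ or $\tau_{n+1}=\tau_n$, respectively.

*Step 3.* With $H_n=\{w:\langle w_n-s_nMw_n-y_n,w-y_n\rangle\le0\}$, compute
$$z_n=P_{H_n}(w_n-h_nMy_n),\qquad x_{n+1}=(1-\beta_n)z_n+\beta_nx_n.$$

**Condition 2.** *The parameters $\mu\in(0,1)$, $\gamma>0$, $0\le\alpha<(1-\mu)/2$, $\beta_n\equiv\beta\in[0,1)$ and $\kappa_n\equiv\kappa>0$ do not depend on $m$. Either*

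*(I) $\tau_1=\vartheta/L$ for a fixed $\vartheta\in(0,\mu]$, or*

*(II) $\tau_1>0$ does not depend on $m$, and we put $\vartheta=\mu$.*

*In both cases $\sigma:=\gamma\vartheta<1$.*

In case (I) we have $\tau_n\equiv\tau_1$, and $\sigma<1$ is Condition 4 of [5]. Case (II) is used in the experiments of [5]. The *frozen variant* is Algorithm 1 in case (I) with $\theta_n\equiv\kappa$.

Put
$$g=(m/12)^{1/3},\qquad k=6g^2.$$
A hat denotes division by $g$, so the off-diagonal entries of $\hat S$ have variance $1/k$. Let $J=(\hat W+I)^{-1/2}$. Let $\nu_m$ give mass $1/k$ to each eigenvalue of $\hat W$, and let $d\nu=\frac2\pi t^{-1/2}dt$ on $(0,\infty)$.

**Lemma 3.1.** *Under Condition 1, the following hold whp.*

*(a) The distribution function of $\nu_m$ is uniformly within $Km^{-1/15}$ of that of $(1-t/(4g^2))_+^{1/2}d\nu$.*

*(b) $\|S\|\le K\sqrt m$, $L=(1+o(1))m^2/4$, and all eigenvalues of $W$ but one are at most $K_0m$. Outside the disc of radius $2K_0m$, $M$ has just one eigenvalue $\lambda_0=(1+o(1))L$, which is real and simple. Its spectral projection is $P_0=\mathbf 1\mathbf 1^\top/m+o(1)$, and $P=I-P_0$ satisfies $\|MP\|\le Km$.*

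*(c) $\|\xi\|$, $\|P_0\xi\|$ and $\|P\xi\|$ have order $\sqrt m$, and $\|J\xi\|\le K\sqrt k$.*

*Proof.* Write $B=\frac12\mathbf 1\mathbf 1^\top+B_0$, where $B_0$ has centered entries of variance $1/12$.

(a) Replacing a column of $B_0$ changes the eigenvalue counting function of $B_0B_0^\top$ by at most one. Apply Lemma 2.1 and the bounded differences inequality at $m$ quantiles of the limit law. This determines the counting function uniformly up to $m^{3/5}$. Passing to $B$ changes it by at most one, and adding $D$ moves each eigenvalue by at most one. Rescaling gives (a).

(b) Lemma 2.2 gives $\|B_0\|,\|S\|\le K\sqrt m$. Hence $M=\frac m4\mathbf 1\mathbf 1^\top+O(m^{3/2})$, which gives the assertions on $L$, $\lambda_0$ and $P_0$. By interlacing, the second largest eigenvalue of $W$ is at most $\|B_0\|^2+1\le K_0m$. Every eigenvalue of $M$ lies within $\|S\|$ of one of $W$. On the circle of radius $2K_0m$, a Neumann series bounds the resolvent of $M$ by $K/m$. Cauchy's formula then bounds $MP$.

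(c) The first assertion follows from (b) and the law of large numbers. By (a), $\operatorname{tr}J^2\le Kk$, so Lemma 2.2 bounds $J(\xi-\frac12\mathbf 1)$. Finally, $\mathbf 1=\frac2m(B-B_0)\mathbf 1$ and $\|JB\|\le\sqrt g$ give $\|J\mathbf 1\|\le K$. ∎

By (a), an interval of length $t\ge1$ has $\nu_m$-measure at most $K\sqrt t$. Hence $\int f\,d\nu_m\to\int f\,d\nu$ for continuous $f=O(1/(1+t))$.

We use Girko's Hermitization; see [19]. For $\zeta$ in a fixed compact subset of $\mathbb C$ and $0\le\eta\le1$, put
$$Y=\hat M-\zeta,\qquad G=\begin{pmatrix}-i\eta&Y\\Y^*&-i\eta\end{pmatrix}^{-1}.$$
Then $\|G\|\le1/\eta$. Let $\langle G\rangle$ be the $2\times2$ matrix of block traces divided by $k$. If $\varsigma_j$ are the singular values of $Y$, then
$$\langle G\rangle_{11}=\langle G\rangle_{22}=\frac ik\sum_j\frac{\eta}{\varsigma_j^2+\eta^2},\qquad\langle G\rangle_{21}=\overline{\langle G\rangle_{12}}=\frac1k\operatorname{tr}Y^*(YY^*+\eta^2)^{-1}.$$
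We let $J$ act on both blocks.

**Lemma 3.2.** *Whenever $G$ exists, $\|J^{-1}GJ^{-1}\|\le K(1+\|G\|)$. This remains true if $\hat S$ is replaced by any bounded skew-adjoint operator on $\mathbb C^m$ or on its tensor product with a Hilbert space.*

*Proof.* Let $G_1$ be the value of $G$ at $\zeta=-1$, $\eta=0$. Since $J(\hat M+I)J=I+J\hat SJ$ and $J\hat SJ$ is skew-adjoint, $\|J^{-1}G_1J^{-1}\|\le1$. The operator $\Delta=G^{-1}-G_1^{-1}$ has norm at most $K$, and
$$G=G_1-G_1\Delta G_1+G_1\Delta G\Delta G_1.$$
Now use $\|J\|\le1$. ∎

**Lemma 3.3.** *Fix $W$ satisfying Lemma 3.1(a), take expectations over $S$, and let $\eta>0$. Define $v=\eta+\operatorname{Im}\mathbb E\langle G\rangle_{11}$ and $\omega=\mathbb E\langle G\rangle_{21}-\zeta$. Then*
$$\|\langle G\rangle\|\le K/\eta,\qquad\mathbb E\|\langle G\rangle-\mathbb E\langle G\rangle\|^2\le K\eta^{-4}/k.$$
*Up to errors $O(\eta^{-4}k^{-1/2})$,*
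$$v-\eta=\int\frac{v\,d\nu_m(t)}{|t+\omega|^2+v^2},\qquad\omega+\zeta=\int\frac{(t+\bar\omega)\,d\nu_m(t)}{|t+\omega|^2+v^2}. \tag{3.1}$$
*Moreover, $v\le K$ if $\eta\ge k^{-1/8}$.*

*Proof.* Put
$$F_{ij}=e_ie_j^\top-e_je_i^\top,\qquad\Sigma=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad E_{ij}=\Sigma\otimes F_{ij}.$$
The random part of $G^{-1}$ is $\sum_{i<j}\hat S_{ij}E_{ij}$, and
$$\sum_{i<j}F_{ij}NF_{ij}=N^\top-(\operatorname{tr}N)I. \tag{3.2}$$
Let $\pi_i=\|Je_i\|$. Then $\sum\pi_i^2\le Kk$ and $\|JE_{ij}J\|_1\le4\pi_i\pi_j$. For every skew $\hat S$, Lemma 3.2 gives
$$\|G\|_1\le\frac{Kk}\eta,\quad\|GE_{ij}G\|_1\le\frac{K\pi_i\pi_j}{\eta^2},\quad\|GE_{ij}GE_{ij}G\|_1\le\frac{K\pi_i^2\pi_j^2}{\eta^3}. \tag{3.3}$$
The first bound controls $\langle G\rangle$. Since $\partial G/\partial\hat S_{ij}=-GE_{ij}G$, the second and the Efron–Stein inequality give the variance bound.

For a smooth function $f$ of $\hat S_{ij}$, Taylor's formula gives
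$$|\mathbb E\hat S_{ij}f-k^{-1}\mathbb Ef'|\le Kk^{-3/2}\sup|f''|.$$
Take $f=\operatorname{tr}(NE_{ij}G)$ with $N$ deterministic, and sum using (3.3):
$$\mathbb E\sum_{i<j}\hat S_{ij}\operatorname{tr}(NE_{ij}G)=-\frac1k\mathbb E\sum_{i<j}\operatorname{tr}(NE_{ij}GE_{ij}G)+O(\|N\|\eta^{-3}\sqrt k).$$
By (3.2), $k^{-1}\sum E_{ij}GE_{ij}$ equals $\Sigma\langle G\rangle\Sigma^\top\otimes I$ up to a matrix of norm $K/(k\eta)$. Dropping that matrix and replacing $\langle G\rangle$ by its mean keeps the same error bound. Thus $\operatorname{tr}N=\mathbb E\operatorname{tr}(NG^{-1}G)$ becomes
$$\operatorname{tr}N=\mathbb E\operatorname{tr}(NG_0^{-1}G)+O(\|N\|\eta^{-3}\sqrt k),\qquad G_0=\begin{pmatrix}-iv&\hat W+\omega\\\hat W+\bar\omega&-iv\end{pmatrix}^{-1}.$$
Choose $N=(e_be_a^\top\otimes I)G_0$ for $a,b\in\{1,2\}$. Since $\|G_0\|\le1/\eta$, we obtain (3.1).

If $v\ge1$, the interval bound on $\nu_m$ makes the first integral in (3.1) at most $Kv^{-1/2}$. This proves the last assertion. ∎

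To solve the limiting equations, define $\psi(u)=2/u-u^2$ and
$$\mathcal U=\{u:|u|^2\operatorname{Re}u>1\},\qquad\mathcal E=\{x+iy:\ x\ge1,\ y^2\le16(x^{-1}-x^{-4})\}.$$
For $u=a+ib$ with $a>0$, we have
$$\int\frac{d\nu}{t+u^2}=\frac2u,\qquad q(u):=\int\frac{d\nu}{|t+u^2|^2}=\frac1{a|u|^2}. \tag{3.4}$$

**Lemma 3.4.** *The map $\psi$ is conformal from $\mathcal U$ onto $\mathbb C\setminus\mathcal E$. The function*
$$\Phi(\zeta)=\begin{cases}2/\psi^{-1}(\zeta),&\zeta\notin\mathcal E,\\2/x^2+iy/2,&\zeta=x+iy\in\mathcal E,\end{cases}$$
*is continuous. Exact solutions of (3.1) with $\nu$ in place of $\nu_m$ and $v\ge\eta$ are bounded uniformly in $\eta\in(0,1]$ and locally uniformly in $\zeta$. They satisfy $\omega+\zeta\to\Phi(\zeta)$ as $\eta\to0$.*

*Proof.* For $u\in\mathcal U$ and $u'\in\overline{\mathcal U}$,
$$\psi(u')-\psi(u)=(u^2-u'^2)\Big(1+\int\frac{d\nu}{(t+u^2)(t+u'^2)}\Big).$$
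The integral has modulus at most $\sqrt{q(u)q(u')}<1$, so $\psi(u)\ne\psi(u')$ unless $u=u'$. On $\partial\mathcal U$ we have
$$b^2=1/a-a^2,\qquad2/u=2a^2-2iab,\qquad\psi(u)=1/a-4iab.$$
Hence $\psi(\partial\mathcal U)=\partial\mathcal E$, and the two formulas for $\Phi$ agree there. The connected open set $\psi(\mathcal U)$ misses $\partial\mathcal E$ and contains large negative numbers. Its boundary lies in $\partial\mathcal E$, because $\psi(u)\to\infty$ as $u\to\infty$. It therefore equals $\mathbb C\setminus\mathcal E$, and $\Phi$ is continuous.

Given a solution with $\omega=\omega_1+i\omega_2$, choose $a,b>0$ such that $u^2=\omega_1+i\sqrt{\omega_2^2+v^2}$. By (3.4), with $q=q(u)$, the equations read
$$v(1-q)=\eta,\qquad\omega+\zeta=2a/|u|^2-iq\omega_2.$$
Thus $q<1$ and $|u|>1$. It follows that $|\omega_1+x|\le2$, $|\omega_2|\le|y|$ and $v\le\eta+2abq\le3$.

Consider a limit point as $\eta\to0$. If $q<1$ there, then $v=0$. After conjugating $u$ if necessary, $\omega=u^2$ and $\omega+\zeta=2/u$, so $\zeta=\psi(u)\notin\mathcal E$. If $q=1$, then $x=1/a$ and $y=-2\omega_2$, so $y^2\le16a^2b^2$ and $\zeta\in\mathcal E$. In both cases $\omega+\zeta=\Phi(\zeta)$. ∎

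**Lemma 3.5.** *Uniformly in $\zeta$, $\mathbb E\log^2(2+\|Y^{-1}\|)\le K\log^2m$.*

*Proof.* Fix $i<j$ and condition on everything except $(p_1,p_2,s)=(D_{ii},D_{jj},S_{ij})$. This triple has a bounded density on a box. Almost surely, the Schur complement formula writes the $\{i,j\}$ block of $(M-g\zeta)^{-1}$ as $N^{-1}$, where
$$N=Z+\begin{pmatrix}p_1&s\\-s&p_2\end{pmatrix}$$
and $Z$ is fixed. We have
$$\det N=\det Z+Z_{22}p_1+Z_{11}p_2+(Z_{12}-Z_{21})s+p_1p_2+s^2.$$
Let $R\ge1$ be the largest modulus of a coefficient. Then $|Z_{12}Z_{21}|\le2R^2$ and $|Z_{12}-Z_{21}|\le R$, so all entries of $Z$ have modulus at most $3R$. Since $\|N^{-1}\|=\|N\|/|\det N|$, Lemma 2.4 gives $\mathbb P(\|N^{-1}\|>t)\le Kt^{-1/2}$. Take a union bound over $i,j$ and integrate the tail. ∎

**Theorem 3.1.** *Assume Condition 1, and let $\lambda_j$ range over the eigenvalues of $M$.*

*(i) For every $f\in C_c^\infty(\mathbb C)$, in probability,*
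$$\frac1k\sum_jf(\lambda_j/g)\longrightarrow\frac1{4\pi}\int_{\mathcal E}f(x+iy)\Big(1+\frac8{x^3}\Big)dx\,dy.$$

*(ii) For each compact set disjoint from $\mathcal E$, whp $\|(\hat M-\zeta)^{-1}\|\le K$ throughout that set.*

*(iii) For a constant $K_1$, whp the numerical range of $\hat M$ lies in $\{x\ge0,\ |y|\le K_1(1+x)\}$.*

*In particular, $\min_j\operatorname{Re}\lambda_j/g\to1$ in probability.*

*Proof.* (i) Put $U_\eta=k^{-1}\sum\log(\varsigma_j^2+\eta^2)$. The left side of (i) equals $\frac1{4\pi}\int\Delta f\,U_0$. We restrict all expectations to the event of Lemma 3.1(a), which depends only on $W$.

Let $\eta_0=k^{-1/8}$. Since $\partial_\eta U_\eta=2\operatorname{Im}\langle G\rangle_{11}$, Lemma 3.3 gives $\mathbb E(U_\eta-U_{\eta_0})\le K\eta$ for $\eta\ge\eta_0$. The inequality $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ gives
$$0\le U_{\eta_0}-U_0\le\Big(\frac1k\sum_j\frac{\eta_0^2}{\varsigma_j^2+\eta_0^2}\Big)\big(1+\log(1+\|Y^{-1}\|^2)\big).$$
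By Lemma 3.3, the first factor is at most $K$ and has mean at most $K\eta_0$. The Cauchy–Schwarz inequality and Lemma 3.5 yield
$$\mathbb E|U_\eta-U_0|\le K\eta+Kk^{-1/16}\log m. \tag{3.5}$$

Next, $\partial_\zeta U_\eta=-\langle G\rangle_{21}$, so
$$\frac1{4\pi}\int\Delta f\,U_\eta=\frac1\pi\int\bar\partial f\,\langle G\rangle_{21}.$$
Fix $\eta>0$ and any sequence of matrices $W$ satisfying Lemma 3.1(a). Then $\langle G\rangle_{21}$ is bounded, its variance tends to zero, and every limit point of $(v,\omega)$ solves (3.1) with $\nu$. Let $m\to\infty$ and then $\eta\to0$. By (3.5), Lemma 3.4 and dominated convergence, the limit in (i) is $\frac1\pi\int\bar\partial f\,\Phi$.

The function $\Phi$ is holomorphic off $\mathcal E$ and continuous across its smooth boundary. Inside $\mathcal E$, $-\bar\partial\Phi=\frac14+2x^{-3}$. Integration by parts proves (i).

(ii) Fix $\zeta=\psi(u)$ with $u\in\mathcal U$. Apply Lemma 2.3 to the Hermitization of $JYJ$, whose random part has coefficients $k^{-1/2}JE_{ij}J$. By (3.2), $\sigma_X^2\le\operatorname{tr}J^2/k\le K$. Orthogonality of the $E_{ij}$ gives $v_X^2\le4/k$. The error in Lemma 2.3 therefore tends to zero. By Lemma 3.2, it suffices to bound the inverse of
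$$Y_{\rm free}=\hat W-\zeta+\Lambda-\Lambda^*,\qquad\Lambda=k^{-1/2}\sum_{i<j}F_{ij}\otimes l_{ij}.$$

We use a Fock space factorization in the spirit of Lehner [20]. By (3.2), $\Lambda^*N\Lambda=((\operatorname{tr}N)I-N^\top)/k$ for every matrix $N$. Take $N=(\hat W+u^2)^{-1}$, which has bounded norm. Then (3.4) gives
$$(I-\Lambda^*N)N^{-1}(I+N\Lambda)=\hat W+u^2+\Lambda-\Lambda^*-\Lambda^*N\Lambda=Y_{\rm free}+o(1).$$
Both $\|N\Lambda\|^2$ and $\|\Lambda^*N\|^2$ are at most $\operatorname{tr}(N^*N)/k\to q(u)<1$. So all three factors have uniformly bounded inverses. This proves (ii) at one point. The bound extends to a fixed small disc around that point, and a finite cover finishes the proof.

(iii) Lemma 2.3 with $A_0=0$ gives $\|J\hat SJ\|\le K_1$. Hence $|\langle\hat Sw,w\rangle|\le K_1\langle(\hat W+I)w,w\rangle$ for all $w\in\mathbb C^m$. ∎

## 4. CONVERGENCE ANALYSIS

Throughout this section Condition 1 holds, and $\varepsilon=\varepsilon_m$ is deterministic with
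$$\Gamma:=\log(m^{-1/6}/\varepsilon)\to\infty.$$
Thus $\varepsilon\|\xi\|$ has order $\sqrt k\,e^{-\Gamma}$. Put
$$n(\varepsilon)=\inf\{n:\|x_n\|\le\varepsilon\|\xi\|\},\qquad n_0=\tfrac14\,12^{1/3}m^{5/3}\,\Gamma=(1+o(1))L\Gamma/g.$$

For $\delta\in(0,\frac12)$, consider the trapezoid
$$\mathcal T=\{x+iy:\ 1-\delta\le x\le2K_0m/g,\ |y|\le(K_1+1)(1+x)\}.$$
Let $V$ be the real invariant subspace of $\hat M^\top$ belonging to the eigenvalues with real part at most $1+\delta$. Let $\Pi$ be the orthogonal projection onto $V$, and put $M_V=\Pi\hat M|_V$. Then $\Pi\hat M=M_V\Pi$.

**Lemma 4.1.** *(i) Whp, for all $t\ge1$ and all $f$ holomorphic near $\mathcal T$ with $|f(\zeta)|\le2e^{-t\operatorname{Re}\zeta}$ on $\mathcal T$,*
$$\|f(M_V)\|\le K,\qquad\|f(\hat M)P\xi\|\le K\sqrt k\,e^{-(1-\delta)t}.$$

*(ii) Let $t=t(m)>0$ be deterministic. Let $Z\subset V$ be a subspace of dimension at most $m^{3/5}$, with $(M,Z)$ independent of $\xi$. Then whp*
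$$\operatorname{dist}(e^{-tM_V}\Pi\xi,Z)\ge c\sqrt k\,e^{-(1+\delta)^2t}.$$

*Proof.* (i) By Theorem 3.1 and Lemma 3.1(b), $\mathcal T$ encloses all eigenvalues of $\hat M$ except $\lambda_0/g$. The resolvent is bounded on its left side by Theorem 3.1(ii), on its slanted sides by Theorem 3.1(iii), and on its right side by a Neumann series around $\hat W$. The resolvent of $M_V$ is a compression of it.

Also $\|(\hat M+I)^{-1}\xi\|\le\|J\xi\|\le K\sqrt k$. The resolvent identity thus gives $\|(\hat M-\zeta)^{-1}\xi\|\le K(1+|\zeta|)\sqrt k$ on $\partial\mathcal T$. Cauchy's formula gives both bounds.

(ii) By Theorem 3.1(i), $k'=\dim V\ge ck$ whp. Since $M_V$ is monotone, $e^{-tM_V}$ is a contraction. Its determinant is at least $e^{-(1+\delta)tk'}$. Hence at least $\delta k'/(1+\delta)$ of its singular values are at least $e^{-(1+\delta)^2t}$.

Composing with the projection onto $V\cap Z^\perp$ lowers this number by at most $\dim Z=o(k)$. So the distance is at least $e^{-(1+\delta)^2t}\|\Pi'\xi\|$, where $\Pi'$ is an orthogonal projection of rank at least $ck$, independent of $\xi$. Apply Lemma 2.2. ∎

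Write $r_n=1-\beta_n$. Define the *accumulated stepsize* by $t_0=t_1=0$ and
$$t_{n+1}=t_n+r_n\big(h_n+\alpha_n(t_n-t_{n-1})\big).$$
For even $n$,
$$x_{n+2}-x_n=r_n(1+\alpha_{n+1}r_{n+1})(z_n-w_n)+r_{n+1}(z_{n+1}-w_{n+1}), \tag{4.1}$$
and $t_{n+2}-t_n$ is the same combination of $h_n$ and $h_{n+1}$.

Divide a run into blocks: the first step, then pairs of steps, and possibly one last step. If $C=\mathbb R^m$, then $z_n-w_n=-h_nM(I-s_nM)w_n$, so each block applies a polynomial $\varphi(\hat M)$. If $\alpha_n$, $s_nL$ and $h_nL$ are bounded, (4.1) gives
$$\varphi(\zeta)=\exp\big(-g\,\Delta t\,\zeta\,(1+O(1/m))\big),\qquad|\zeta|\le Km/g, \tag{4.2}$$
where $\Delta t$ is the increment of $t_n$ over the block.

Under Condition 2, put $r=1-\beta$ and
$$\chi=\frac{\kappa\vartheta r(2+\alpha r)}2,\qquad\chi_c=\frac{(2+\alpha r)^2}{2(1+\alpha)}\times\begin{cases}1-\sigma&\text{for Algorithm 1},\\(1-\sigma)^{-1}&\text{for the frozen variant}.\end{cases}$$

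**Lemma 4.2.** *Let Condition 2 hold and $C=\mathbb R^m$. Whp, uniformly in $n$:*

*(i) if $\chi<\chi_c$, then $\|P_0x_n\|\le Ke^{-cn}\|\xi\|$ and $Lt_n=(\chi+o(1))n+O(\log^2m)$;*

*(ii) if $\chi>\chi_c$, then $\|x_n\|\ge ce^{cn}\|\xi\|$.*

*Proof.* Put $\varrho(w)=\|MP_0w\|/\|MPw\|$. Lemma 3.1 and Theorem 3.1(ii) at $\zeta=0$ give $cm\le\varrho(\xi)\le Km^2$.

In case (II), it follows that
$$\tau_2=(1+o(1))\mu/L,\qquad h_1s_1L^2=\kappa/\gamma+o(1).$$
The first step multiplies $P_0\xi$ by $1+r\kappa/\gamma+o(1)$, and its polynomial is $1+o(1)$ for $|\zeta|\le Km/g$. Later stepsizes lie in $[\mu/L,\tau_2]$. Apart from this one step, $\tau_nL=\vartheta+o(1)$ in both cases.

The ranges of $P_0$ and $P$ are asymptotically orthogonal, and $\|s_nMP\|\le K/m$. Hence Algorithm 1 has
$$\theta_n=(\kappa+o(1))\,\Theta(\varrho(w_n)),\qquad\Theta(\varrho)=\frac{1+\varrho^2}{1+(1-\sigma)^2\varrho^2}. \tag{4.3}$$
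The function $\Theta$ increases from $1$ to $(1-\sigma)^{-2}$.

Put $a_n=r(1+\alpha)h_n\lambda_0(1-s_n\lambda_0)$. For even $n$, the vectors $P_0x_{n+1}$, $P_0w_{n+1}$ and $P_0x_{n+2}$ equal $P_0x_n$ times
$$1-\frac{a_n}{1+\alpha},\qquad1-a_n,\qquad1-\frac{F_n}{1+\alpha},$$
respectively, where
$$F_n=(1+\alpha r)a_n+(1-a_n)a_{n+1}.$$
Meanwhile $\|MP\,\cdot\|$ changes only by factors $1+O(1/m)$.

Let $a_*=(2+\alpha r)\chi/\chi_c$. In the frozen variant $a_n=a_*+o(1)$. In Algorithm 1,
$$a_n=a_*(1-\sigma)^2\Theta(\varrho(w_n))+o(1).$$

(i) Here $a_n\in[a_-,a_+]$ for constants $0<a_-<a_+<2+\alpha r$. We claim that $F_n$ stays in a compact subset of $(0,2+2\alpha)$.

If $a_n\le1$, then $F_n$ is a convex combination of $1+\alpha r$ and $a_{n+1}$, and the claim holds. If $a_n>1$, then $F_n\ge(1+\alpha r)a_n-(a_n-1)a_+$. This affine function of $a_n$ is positive at $1$ and at $a_+$, which gives the lower bound. For the upper bound there are two cases.

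*Case 1.* If $1<a_n\le2$, then $F_n\le\max\{1+\alpha r,\ 2+2\alpha r-a_-\}$.

*Case 2.* If $a_n>2$, then $\varrho(w_{n+1})\ge(1-o(1))\varrho(w_n)$, so $a_{n+1}\ge a_n-o(1)$. Hence
$$F_n\le a_n(2+\alpha r-a_n)+o(1)\le2\alpha r+o(1).$$

The claim follows, so $P_0x_n$ and $\varrho(w_n)$ decay geometrically. By (4.3), $\theta_n=\kappa+o(1)$ for $n\ge\log^2m$. The weights in (4.1) now give the formula for $t_n$.

(ii) Here $a_*>2+\alpha r$, and $a_*/(1+\alpha)>4/3$. The first step thus leaves $\|P_0x_2\|\ge c\|\xi\|$ and $\varrho(x_2)\ge cm$ in both cases.

Suppose that $\varrho(x_n)\ge cm$ for an even $n$. Then $a_n=a_*+o(1)>2$, so $\varrho(w_{n+1})\ge cm/2$ and $a_{n+1}=a_*+o(1)$. Therefore $F_n=a_*(2+\alpha r-a_*)+o(1)$ is negative and bounded away from zero. Both $\|P_0x_n\|$ and $\varrho(x_n)$ grow by a fixed factor over the pair of steps, and the induction continues. Finally, $\|P_0x_{n+1}\|\ge\frac14\|P_0x_n\|$ for even $n$. ∎

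**Theorem 4.1.** *Let Conditions 1 and 2 hold, $C=\mathbb R^m$, and $\varepsilon=o(m^{-1/6})$. For Algorithm 1 and for the frozen variant:*

*(i) if $\chi<\chi_c$, then $n(\varepsilon)/n_0\to1/\chi$ in probability;*

*(ii) if $\chi>\chi_c$, then whp $\|x_n\|\to\infty$ and $n(\varepsilon)=\infty$.*

*Proof.* Part (ii) follows from Lemma 4.2(ii). For (i), write $x_n=f_n(\hat M)\xi$, where $f_n$ is the product of the block polynomials. On $\mathcal T$ we have $|\zeta|\le K\operatorname{Re}\zeta$. By (4.2) and the description of the first step, uniformly in $n$,
$$|f_n(\zeta)|=(1+o(1))\exp\big(-(1+o(1))gt_n\operatorname{Re}\zeta\big),\qquad\zeta\in\mathcal T.$$
Fix $\rho\in(0,1)$ and take $\delta$ sufficiently small in terms of $\rho$.

For $n=\lceil(1+\rho)n_0/\chi\rceil$, Lemma 4.2 gives $gt_n=(1+\rho+o(1))\Gamma$ and $\|P_0x_n\|=o(\varepsilon\|\xi\|)$. Lemma 4.1(i) gives
$$\|Px_n\|\le K\sqrt k\,e^{-(1+\rho/2)\Gamma}=o(\varepsilon\|\xi\|).$$
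Thus $n(\varepsilon)\le n$.

For all $n\le(1-\rho)n_0/\chi$, we have $gt_n\le(1-\rho+o(1))\Gamma$. The polynomial $f_n$ depends on $\xi$, so we compare it with a deterministic exponential. Put $t=(1-\rho/2)\Gamma$ and $f(\zeta)=e^{-t\zeta}/f_n(\zeta)$. Then $|f|\le2e^{-\operatorname{Re}\zeta}$ on $\mathcal T$. Both parts of Lemma 4.1, with $Z=\{0\}$, give
$$c\sqrt k\,e^{-(1-\rho/4)\Gamma}\le\|e^{-tM_V}\Pi\xi\|=\|f(M_V)\Pi x_n\|\le K\|x_n\|.$$
Hence $\|x_n\|>\varepsilon\|\xi\|$ for all these $n$. ∎

**Corollary 4.1.** *Under the assumptions of Theorem 4.1:*

*(i) The SEG method (1.1) with $\tau=\vartheta/L$, $0<\vartheta<1$, has $n(\varepsilon)/n_0\to1/\vartheta$ in probability.*

*(ii) For all parameters with $\chi\ne\chi_c$, Algorithm 1 satisfies*
$$n(\varepsilon)\ge\tfrac{12}{25}\,n_0\quad\text{whp}.$$
*The constant $12/25$ is best possible. If $\alpha=0$ is imposed, the best constant is $1/2$.*

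*(iii) For the frozen variant, the limit of $n(\varepsilon)/n_0$ can be made arbitrarily small.*

*Proof.* For (i), take the frozen variant with $\kappa=\gamma=1$ and $\alpha=\beta=0$. For (ii), $\alpha<1/2$ gives
$$\chi_c<2+\frac{\alpha^2}{2(1+\alpha)}<\frac{25}{12}.$$
The first bound is approached as $\beta,\gamma\to0$, and the second as $\mu\to0$ and $\alpha\to1/2$. The parameter $\kappa$ places $\chi$ anywhere below $\chi_c$. For (iii), let $\sigma\to1$. ∎

**Remark 4.1.** Formula (4.3) explains the difference between (ii) and (iii). The factor $\theta_n$ is largest when the large eigenvalue dominates the residual, and smallest when the slow modes do. In case (I) it leaves the leading iteration count unchanged and shrinks the stable range of $\kappa$ by the factor $(1-\sigma)^2$.

**Remark 4.2.** The unconstrained iteration is homogeneous. If $0$ is interior to $C$, the count in Theorem 4.1(i) therefore also holds over $C$ for the relative error from a sufficiently small multiple of $\xi$. In such a run no constraint is ever active.

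The last theorem allows active constraints and parameters chosen with full knowledge of the data.

**Theorem 4.2.** *Assume Condition 1 and fix $\rho\in(0,1)$ and $K_2>0$. Let $C=\{x:Qx\le b\}$, where $b\ge0$, $Q$ has $\ell$ rows, and $(M,Q)$ is independent of $\xi$. Suppose that $\varepsilon=o(m^{-1/6})$ and $(\ell+1)\log(1/\varepsilon)\le m^{1/3}$.*

*Whp the following holds for every run of Steps 1 and 3 from $x_0=x_1=P_C\xi$ with $\beta_n\in[0,1]$, with $\alpha_n,s_nL,h_nL\in[0,K_2]$, and with $\alpha_n=0$ for even $n$. If*
$$n\le m^3,\qquad\max_{j\le n}\|x_j\|\le\|\xi\|/\varepsilon,\qquad\|x_n\|\le\varepsilon\|\xi\|,$$
*then $t_n\ge(1-\rho)(12/m)^{1/3}\,\Gamma$.*

*Proof.* We first bound $M_V$. In a Schur basis its diagonal is bounded, by Theorem 3.1(iii). Its strictly upper triangular part is twice that of $\Pi\hat S|_V$. Repeated halving writes the latter as a sum of at most $\lceil\log_2m\rceil$ matrices, each of norm at most $\|\hat S\|$. Thus
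$$\|M_V\|\le Km^{1/6}\log m\le R:=m^{1/5}.$$

Both $C$ and $H_n$ contain $0$. Projecting a point $w$ onto either set adds a vector in $\operatorname{ran}Q^\top$ of norm at most $\|w\|$. Each block therefore has the form
$$x\mapsto\varphi(\hat M)x+\sum_{i=0}^3(M/L)^iu_i,\qquad u_i\in\operatorname{ran}Q^\top,\quad\|u_i\|\le K\|x\|,$$
with $\varphi$ as in (4.2).

Suppose that $gt_n<(1-\rho)\Gamma$. Define $\delta$, $t$ and $f=e^{-t\zeta}/f_n$ as in the proof of Theorem 4.1. Then $\|f(M_V)\|\le K$ and
$$f(M_V)\Pi x_n=e^{-tM_V}\Pi\xi+\sum_j\Psi_j(M_V)\Pi u_j.$$
There are at most $4n+1$ terms, including one for the initial projection. Each has $u_j\in\operatorname{ran}Q^\top$ and $\|u_j\|\le K\|\xi\|/\varepsilon$. By (4.2), the $\Psi_j$ are holomorphic and bounded by $e^{KR\Gamma}$ for $|\zeta|\le2R$.

Keep the terms of degree below
$$p=\lfloor m^{3/5}/(\ell+1)\rfloor\ge\tfrac12m^{4/15}\log(1/\varepsilon)$$
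in their Taylor series. By Cauchy's estimates, the total error is at most
$$Km^3\,2^{-p}e^{KR\Gamma}\|\xi\|/\varepsilon\le\varepsilon\|\xi\|.$$
The truncated sum lies in $Z=\sum_{i<p}M_V^i\Pi(\operatorname{ran}Q^\top)$. This subspace depends only on $(M,Q)$ and has dimension at most $m^{3/5}$. We obtain
$$\operatorname{dist}(e^{-tM_V}\Pi\xi,Z)\le K\varepsilon\|\xi\|\le K\sqrt k\,e^{-\Gamma},$$
which contradicts Lemma 4.1(ii). ∎

By Theorem 4.1 and Lemma 4.2, the constant $12^{1/3}$ in Theorem 4.2 cannot be increased.

## 5. COMPARISON WITH THE NUMERICAL EXPERIMENTS

We report no new computations, and only evaluate our formulas at the published parameters.

**Example 5.1.** Example 5.2 of [5] takes $\mu=\gamma=0.5$, $\alpha=\beta=0.1$ and $\tau_1=0.7$. This is case (II) with $\sigma=1/4$ and $\chi_c\approx1.489$. The alternated inertial SEG scheme [5, (1.5)], with the same $\alpha$ and stepsize $\mu/L$, is a frozen variant with $\chi=0.525$. In the setting of Theorem 4.1, no constant $\kappa$ below the threshold gains more than a factor of $2.84$ over it.

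The predicted growth from $m=10$ to $m=60$ is $6^{5/3}\approx19.8$, apart from the logarithm. Table 5.2 of [5] reports these counts for the comparison method AEGM [4] and for Algorithm 1.

| Method | Constraints | $m=10$ | $m=60$ | Ratio |
|---|---|---|---|---|
| AEGM | 20 | 329 | 5392 | 16.4 |
| AEGM | 50 | 336 | 6632 | 19.7 |
| Algorithm 1 | 20 | 128 | 429 | 3.4 |
| Algorithm 1 | 50 | 67 | 186 | 2.8 |

The first two rows are close to the prediction, and the last two are not. These runs have small dimension and many constraints, and $\kappa_n$, the starting point and the stopping test are not stated. They are therefore outside our hypotheses. Theorem 4.1 shows that such slow growth cannot persist for fixed parameters off the threshold when the constraints are inactive.

## 6. CONCLUSION

On the unconstrained Harker–Pang problem in high dimension, with fixed parameters satisfying Condition 2 and lying off the threshold, Algorithm 1 gains less than $25/12$ over the SEG method with stepsize near $1/L$. This constant is sharp. A factor of $2$ comes from a longer step and only $25/24$ from alternated inertia. The limit is caused by the adaptive factor $\theta_n$, since freezing that factor removes it.

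We have not determined the count at $\chi=\chi_c$. For active constraints, or for parameters that vary with $n$ or $m$, we prove only the lower bound of Theorem 4.2.
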